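# Making Event Study Asymptotics Elementary: A Cosine Series Approach to Uniform Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for event study plots rest on a theorem of Fang and Liebl (2025): the functional Difference-in-Differences (DiD) estimator has a Gaussian limit in the supremum norm. We give an elementary proof of this theorem under its original assumptions. By Bessel's inequality, the cosine coefficients of the error curve have summable standard deviations. The triangle inequality then constructs the continuous limit process and reduces the theorem to the central limit theorem in $\mathbb R^m$. The proof needs no tightness argument, no chaining and no infinite-dimensional central limit theorem. The same estimate handles spline interpolation and a class of nondifferentiable error curves.

## 1 Introduction

An event study plot shows DiD estimates as a function of time relative to treatment. Readers judge such a plot as a whole, so its confidence statements should hold at all event times at once. Fang and Liebl (2025) provide a basis for this by treating each unit's outcome as a curve. Their main result, Theorem 2.4, states that the normalized estimation error converges weakly, as a random continuous function, to a Gaussian process.

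Convergence at finitely many times is classical. A proof in the supremum norm has two further tasks. First, it must control the error between those times, uniformly in the sample size. Second, it must show that the Gaussian limit exists with continuous paths. The usual arguments rely on compactness in a function space or on probability theory in a Hilbert space.

We carry out both tasks with the Weierstrass M-test. Let $\sigma_k$ be the standard deviation of the $k$-th cosine coefficient of one unit's error curve. An integration by parts and Bessel's inequality give $\sum_k\sigma_k<\infty$. The $k$-th coefficient of the normalized sum has standard deviation at most $\sigma_k$ for every sample size, and so does its Gaussian limit. Since $|\cos|\le1$, dropping all frequencies $k\ge m$ costs at most $\sum_{k\ge m}\sigma_k$ in expected supremum norm. What remains is a random vector in $\mathbb R^m$.

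General central limit theorems (CLTs) for continuous processes are due to Jain and Marcus (1975) and Hahn (1977). The theorem can be deduced from either of them, or from the moment criterion for tightness in Billingsley (1968, Theorem 12.3), but the uniform control is then done inside the cited result. In the DiD literature, Heinrichs and Schumann (2026, Theorem 9) treat curve-valued outcomes under the Jain–Marcus condition. The closest and simplest earlier argument we know is that of Nie, Ling and Ran (2026, Theorem 3), for a related estimator. They prove a CLT in the Sobolev space $H^1$ by projection and then embed $H^1$ in $C[0,1]$.

Our ingredients are classical. Deriving absolute convergence of a Fourier series from the Bessel and Cauchy–Schwarz inequalities is the method of Bernstein (1914), which Kawata (1983) applies to stochastic processes. Summability of standard deviations is the familiar condition for the CLT in $\ell^1$ (cf. Ledoux and Talagrand, 1991, Ch. 10), and truncation is a standard device (Billingsley, 1999, Theorem 3.2). Ostrovsky and Sirota (2013) also approach the CLT for continuous processes through trigonometric approximation. Our contribution is to combine these ideas into a short and complete proof for the DiD estimator, which assumes none of the results just cited.

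Section 2 states the model and the theorems. Section 3 compares the proof with its alternatives. The Appendix contains the proofs, and Appendix A.1 alone proves the main theorem.

## 2 Theory and Methods

### 2.1 Models and Estimators

We use the setting of Fang and Liebl (2025). Let $I=[-T_{pre},-1]\cup[0,T_{post}]$, and let $\|\cdot\|$ denote the supremum norm. Unit $i$ has a treatment indicator $D_i\in\{0,1\}$ and an outcome curve

$$
Y_i(t)=\beta(t)D_i+\lambda_i+\phi(t)+\varepsilon_i(t),\qquad \mathbb E[\varepsilon_i(t)\mid D_i]=0. \tag{1}
$$

The functions $\beta$ and $\phi$ are nonrandom, $\beta(-1)=0$, and $p=P(D_i=1)\in(0,1)$. The unit effect $\lambda_i$ and the distribution of $\varepsilon_i$ may depend on $D_i$.

A bar denotes a sample mean, and a dot denotes its subtraction, as in $\dot D_i=D_i-\bar D$. The functional DiD estimator is

$$
\widehat\beta_n(t)=\frac1{n\widehat v_n}\sum_{i=1}^n\dot D_i\big(\dot Y_i(t)-\dot Y_i(-1)\big),\qquad
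\widehat v_n=\frac1n\sum_{i=1}^n\dot D_i^2=\bar D(1-\bar D). \tag{2}
$$

We set $\widehat\beta_n=0$ if $\widehat v_n=0$. This event has probability $p^n+(1-p)^n\to0$ and affects none of the limits below. Finally, put

$$
U_i(t)=\varepsilon_i(t)-\varepsilon_i(-1),\qquad
C_\beta(s,t)=\frac{\mathbb E[(D_i-p)^2U_i(s)U_i(t)]}{p^2(1-p)^2}. \tag{3}
$$

Because $\mathbb E[\varepsilon_i(t)]=0$ and $\mathbb E[(D_i-p)^2]=p(1-p)$, this is the covariance function in the original theorem.

### 2.2 Asymptotic Theory

The assumptions keep their original labels.

- **(1.a)** The pairs $(Y_i,D_i)$ are i.i.d. copies of $(Y,D)$, the curves are fully observed, and $n\to\infty$.
- **(2.a)** $\mathbb E[Y(t)^4]<\infty$ for every $t$. (The accompanying condition $\mathbb E[D^4]<\infty$ is automatic.)
- **(2.b)** $\mathbb E[\sup_t Y'(t)^2]<\infty$, with the supremum taken over the interior of $I$.
- **(3.a)** $\phi,\varepsilon_i\in C^2(I)$.
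- **(3.b)** $\beta\in C^2(I)$.

#### 2.2.1 Simultaneous Inference (Oracle Scenario)

The main result is Theorem 2.4 of Fang and Liebl (2025).

**Theorem 2.1 (Gaussian Limit of the Oracle Estimator).** Under Assumptions (1.a), (2.a), (2.b), (3.a) and (3.b), there is a centered Gaussian process $\mathcal{GP}(0,C_\beta)$ with continuous paths and covariance $C_\beta$, and

$$
\sqrt n\,(\widehat\beta_n-\beta)\xrightarrow{d}\mathcal{GP}(0,C_\beta)\qquad\text{in }C(I).
$$

The proof uses only second moments and first derivatives.

**Remark 1.** The original proof (Fang and Liebl, 2025, Online Appendix B.4) bounds the increments of the $i$-th summand by a fixed modulus times a random factor $A_i\ge0$. It then requires $n^{-1/2}\sum_iA_i=O_P(1)$. By the law of large numbers, this quantity diverges unless $A_i=0$ almost surely, so that tightness argument has a gap. Our proof sums over units before taking absolute values, which preserves the cancellation.

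#### 2.2.2 Simultaneous Inference (Practical Scenario)

Now keep $I$ fixed and suppose that the curves are recorded only on a grid. On each of the two intervals, the grid is equidistant, contains the endpoints and has spacing at most $h_n$. Let $S_nf$ be the natural cubic spline interpolant of $f$, formed on each interval separately. Then $S_n\widehat\beta_n$ can be computed from the recorded data.

**Theorem 2.2 (Gaussian Limit of the Interpolation Estimator).** If the underlying curves satisfy the assumptions of Theorem 2.1 and $\sqrt n\,h_n^2\to0$, then

$$
\sqrt n\,(S_n\widehat\beta_n-\beta)\xrightarrow{d}\mathcal{GP}(0,C_\beta)\qquad\text{in }C(I).
$$

With $T$ grid points and $h_n\asymp1/T$, the condition reads $\sqrt n/T^2\to0$. Theorem 2.8 of Fang and Liebl (2025) asks for $\sqrt n/T\to0$. A grid condition of the same order as ours appears in Tsyawo (2026).

**Remark 2.** The original Theorem 2.8 is phrased with a growing time window and a rescaled $\beta$. We use a fixed window, as the simulations of that paper do. The grid must become fine relative to the errors as well as to $\beta$. For example, if $\varepsilon(t)=\xi\sin(\pi t)$ with $\xi$ standard normal and independent of $D$, then the errors vanish at all integer times although $C_\beta(\frac12,\frac12)>0$.

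### 2.3 Extension: Rough Error Curves

Differentiability serves only to make the $\sigma_k$ summable, and a weaker condition is enough for that.

**Theorem 2.3 (Gaussian Limit without Derivatives).** Assume (1.a), and let $\beta$ and $\varepsilon_i$ be continuous on $I$. Suppose that, for some $K<\infty$ and $\gamma\in(1,2]$,

$$
\mathbb E\big[(\varepsilon_i(t)-\varepsilon_i(s))^2\big]\le K|t-s|^\gamma\qquad\text{for all }s,t\in I. \tag{4}
$$

Then the conclusion of Theorem 2.1 holds.

Condition (4) is known to suffice for the CLT (Hahn, 1977). We include it because our proof reaches it with one change, while an argument in $H^1$ does not apply. With $\gamma=4/3$, it covers the rough Matérn design ($\nu=2/3$) that Fang and Liebl (2025) simulate outside their assumptions.

## 3 Discussion

The table shows how each route handles the two tasks named in the Introduction.

| Route | Control of the supremum norm | Source of the continuous limit |
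|---|---|---|
| General CLT or moment criterion | Chaining or a comparable maximal inequality | Arzelà–Ascoli and Prokhorov theorems |
| Tightness from derivatives (folklore) | Modulus of continuity from an $H^1$ bound | Arzelà–Ascoli and Prokhorov theorems |
| Nie, Ling and Ran (2026) | CLT in $H^1$ and Sobolev embedding | Gaussian random element of $H^1$ |
| Appendix A.1 | Triangle inequality | The same triangle inequality |

Our proof shares the truncation step with the Hilbert space route, and inequality (A.4) below is a Fourier form of the Sobolev inequality. The saving comes from applying it at the outset, to the nonrandom sequence $(\sigma_k)$. After that, each coefficient is bounded separately by a scalar variance calculation. No auxiliary function space or covariance operator appears, and the dependent weights $\dot D_i$ need no function-valued remainder estimate.

The method does not reach errors as rough as Brownian motion, for which $\sigma_k$ is of order $1/k$. The Jain–Marcus theorem does cover that case. We have also not examined the testing procedures that Fang and Liebl (2025) build on their limit theorem.

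## Appendix A: Proofs of Theorems

The cosine coefficients of $f\in C[0,\pi]$ are

$$
a_0(f)=\frac1\pi\int_0^\pi f(t)\,dt,\qquad a_k(f)=\frac2\pi\int_0^\pi f(t)\cos(kt)\,dt\quad(k\ge1).
$$

From Fourier analysis we use Bessel's inequality and the fact that these coefficients determine $f$. From probability we use the law of large numbers, the CLT in $\mathbb R^m$ and Slutsky's lemma. We also use that $X_n\xrightarrow{d}X$ in a metric space if $\mathbb EF(X_n)\to\mathbb EF(X)$ for all bounded 1-Lipschitz functions $F$ (van der Vaart, 1998, Lemma 18.9).

### A.1 Proof of Theorem 2.1: Gaussian Limit of the Oracle Estimator

Theorem I isolates the probabilistic argument. We then verify its hypothesis in model (1).

**Theorem I.** Let $(D_i,U_i)$ be i.i.d. copies of a random element $(D,U)$ of $\{0,1\}\times C[0,\pi]$, with $p=\mathbb E[D]$ and $\mathbb E[U(t)\mid D]=0$ for all $t$. Put $a_k=a_k(U)$ and $\sigma_k=\mathbb E[a_k^2]^{1/2}$. If $\sum_k\sigma_k<\infty$, then

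$$
Z_n:=\frac1{\sqrt n}\sum_{i=1}^n\dot D_iU_i\xrightarrow{d}G\qquad\text{in }C[0,\pi],
$$

where $G$ is a continuous centered Gaussian process with covariance $\mathbb E[(D-p)^2U(s)U(t)]$.

*Proof.* Let $x_0,x_1,\dots$ be any random variables with $\mathbb E[x_k^2]\le\sigma_k^2$. Then $\mathbb E\sum_k|x_k|<\infty$, so almost surely $X(t)=\sum_kx_k\cos(kt)$ converges uniformly and is continuous. Write $X^{[m]}$ for the sum over $k<m$. By $|\cos|\le1$ and the triangle inequality in $L^2(P)$,

$$
\mathbb E\big[\|X-X^{[m]}\|^2\big]^{1/2}\le\sum_{k\ge m}\sigma_k=:r_m,\qquad r_m\to0. \tag{A.1}
$$

We apply this to $U$, to $Z_n$ and to $G$.

**First**, take $x_k=a_k$. The sum $X$ has the same cosine coefficients as $U$, so $X=U$ almost surely. Taking $m=0$ in (A.1) gives $\mathbb E\|U\|^2<\infty$. Fubini's theorem therefore yields $\mathbb E[a_k\mid D]=0$.

**Second**, write $a_{ik}=a_k(U_i)$. By the first step, $Z_n(t)=\sum_kz_{nk}\cos(kt)$ with $z_{nk}=n^{-1/2}\sum_i\dot D_ia_{ik}$. Given $D_1,\dots,D_n$, the summands of $z_{nk}$ are independent and centered. Since $|\dot D_i|\le1$,

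$$
\mathbb E[z_{nk}^2]=\frac1n\sum_{i=1}^n\mathbb E[\dot D_i^2a_{ik}^2]\le\sigma_k^2. \tag{A.2}
$$

Hence (A.1) holds for every $Z_n$.

**Third**, let $(g_k)$ be a centered Gaussian sequence with the same covariances as the centered sequence $((D-p)a_k)$. To obtain one, use Gram–Schmidt to write each $(D-p)a_k$ as a finite combination of orthonormal variables, and replace those by independent standard normals. Then $\mathbb E[g_k^2]\le\sigma_k^2$, so $G(t)=\sum_kg_k\cos(kt)$ is continuous and satisfies (A.1). Each $G^{[m]}$ is centered Gaussian with the covariance of $(D-p)U^{[m]}$. Taking mean-square limits shows that $G$ is centered Gaussian with the covariance of $(D-p)U$.

**Finally**, we have

$$
z_{nk}=\frac1{\sqrt n}\sum_{i=1}^n(D_i-p)a_{ik}-(\bar D-p)\frac1{\sqrt n}\sum_{i=1}^na_{ik},
$$

and the last term is $o_P(1)O_P(1)$. The CLT in $\mathbb R^m$ thus gives $(z_{nk})_{k<m}\xrightarrow{d}(g_k)_{k<m}$. Let $F$ be bounded and 1-Lipschitz on $C[0,\pi]$. Since $F(Z_n^{[m]})$ is a bounded continuous function of $(z_{nk})_{k<m}$, its expectation tends to $\mathbb EF(G^{[m]})$. By (A.1),

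$$
\limsup_{n\to\infty}\big|\mathbb EF(Z_n)-\mathbb EF(G)\big|\le2r_m.
$$

Let $m\to\infty$. ∎

**Proof of Theorem 2.1.**

**First**, model (1) gives $\dot Y_i(t)-\dot Y_i(-1)=\beta(t)\dot D_i+U_i(t)-\bar U(t)$. Insert this in (2) and use $\sum_i\dot D_i=0$. Whenever $\widehat v_n>0$, we obtain

$$
\sqrt n\,(\widehat\beta_n-\beta)=Z_n/\widehat v_n\quad\text{on }I,\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n\dot D_iU_i. \tag{A.3}
$$

The pairs $(D_i,U_i)$ are i.i.d. copies of $(D,U)$, where

$$
U(t)=Y(t)-Y(-1)-\beta(t)D-\phi(t)+\phi(-1).
$$

**Second**, bridge the gap in $I$ by defining $U(t)=(t+1)U(0)$ for $t\in(-1,0)$, and likewise for each $U_i$. As $U(-1)=0$, the resulting curve is continuous and piecewise $C^1$, and it still satisfies $\mathbb E[U(t)\mid D]=0$. Its derivative is $Y'-\beta'D-\phi'$ inside $I$ and $U(0)$ on the gap. The functions $\beta'$ and $\phi'$ are bounded, so $L=\sup|U'|$ has $\mathbb E[L^2]<\infty$ by (2.a) and (2.b). Now map $[-T_{pre},T_{post}]$ affinely onto $[0,\pi]$ and keep the same notation. This only multiplies $L$ by a constant.

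**Third**, $U$ has a zero, so $|a_0|\le\pi L$ and $\sigma_0<\infty$. For $k\ge1$, integration by parts and Bessel's inequality give

$$
ka_k=-\frac2\pi\int_0^\pi U'(t)\sin(kt)\,dt,\qquad
\sum_{k\ge1}k^2a_k^2\le\frac2\pi\int_0^\pi U'(t)^2\,dt\le2L^2.
$$

Taking expectations and applying the Cauchy–Schwarz inequality,

$$
\sum_{k\ge1}\sigma_k\le\Big(\sum_{k\ge1}k^{-2}\Big)^{1/2}\big(2\,\mathbb E[L^2]\big)^{1/2}<\infty. \tag{A.4}
$$

**Finally**, Theorem I gives $Z_n\xrightarrow{d}G$. Returning to the original time scale and restricting to $I$ is a continuous map, so it preserves this convergence. Since $\widehat v_n\to p(1-p)>0$ in probability, (A.3) and Slutsky's lemma give the limit $G/(p(1-p))$. Its covariance is $C_\beta$. ∎

### A.2 Proof of Theorem 2.2: Gaussian Limit of the Interpolation Estimator

**First**, we derive two standard spline bounds. Consider one interval with knots $t_0,\dots,t_N$ and spacing $h$. Let $\ell$ be the piecewise linear interpolant of a continuous function $f$, and put

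$$
M_j=(S_nf)''(t_j),\qquad \delta_j=f(t_{j+1})-2f(t_j)+f(t_{j-1}),\qquad \delta=\max_{0<j<N}|\delta_j|.
$$

The natural spline satisfies $M_0=M_N=0$ and $M_{j-1}+4M_j+M_{j+1}=6\delta_j/h^2$ for $0<j<N$ (cf. de Boor, 2001). At an index maximizing $|M_j|$, this gives $2\max_j|M_j|\le6\delta/h^2$. As $(S_nf)''$ is piecewise linear, $\|(S_nf)''\|\le3\delta/h^2$.

A $C^2$ function $g$ differs from its chord on a cell by at most $h^2\|g''\|/8$. Hence $\|S_nf-\ell\|\le3\delta/8$. We always have $\delta\le4\|f\|$ and $\|\ell\|\le\|f\|$. For $f\in C^2$ we also have $\delta\le h^2\|f''\|$ and $\|f-\ell\|\le h^2\|f''\|/8$. Therefore, on $I$,

$$
\|S_nf\|\le\tfrac52\|f\|\quad(f\in C(I)),\qquad
\|S_nf-f\|\le\tfrac12h_n^2\|f''\|\quad(f\in C^2(I)). \tag{A.5}
$$

**Second**, rescale time as in Appendix A.1, which multiplies $h_n$ by a constant. The operator $S_n$ is linear and bounded, so it acts termwise on the cosine series of $Z_n$. With norms taken over the rescaled $I$, (A.2), (A.5) and dominated convergence give

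$$
\mathbb E\|S_nZ_n-Z_n\|\le\sum_k\sigma_k\min\big\{\tfrac72,\tfrac12k^2h_n^2\big\}\to0.
$$

**Finally**, on $\{\widehat v_n>0\}$, identity (A.3) gives

$$
\sqrt n\,(S_n\widehat\beta_n-\widehat\beta_n)=\sqrt n\,(S_n\beta-\beta)+(S_nZ_n-Z_n)/\widehat v_n.
$$

The first term has norm $O(\sqrt n\,h_n^2)=o(1)$ by (A.5), and the second has norm $o_P(1)$. The claim follows from Theorem 2.1 and Slutsky's lemma. ∎

### A.3 Proof of Theorem 2.3: Gaussian Limit without Derivatives

Only the verification of $\sum_k\sigma_k<\infty$ changes. We use Bernstein's dyadic argument.

**First**, bridge the gap and rescale time as before. Since $\mathbb E[U(0)^2]\le K$ in the original time scale and $\gamma\le2$, the increment bound (4) also holds on the bridge. Extend $U$ from $[0,\pi]$ to an even $2\pi$-periodic function. Splitting increments at the ends of the bridge, and noting that folding $\mathbb R$ onto $[0,\pi]$ does not increase distances, we find a constant $K'$ with

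$$
\mathbb E[(U(t)-U(s))^2]\le K'|t-s|^\gamma\qquad\text{for all real }s,t.
$$

As $U$ vanishes at the reference time, $\sigma_0^2\le\sup_t\mathbb E[U(t)^2]\le K'\pi^\gamma$.

**Second**, a change of variables shows that the odd function $U(t-h)-U(t+h)$ has sine coefficients $2a_k\sin(kh)$. For $h>0$, Bessel's inequality therefore yields

$$
4\sum_{k\ge1}\sigma_k^2\sin^2(kh)\le2K'(2h)^\gamma.
$$

Take $h=\pi/(4N)$, so that $\sin^2(kh)\ge\frac12$ for $N\le k<2N$. By the Cauchy–Schwarz inequality,

$$
\sum_{N\le k<2N}\sigma_k\le\sqrt{K'}\,(\pi/2)^{\gamma/2}N^{(1-\gamma)/2}.
$$

**Finally**, these bounds are summable over $N=1,2,4,\dots$ because $\gamma>1$. Theorem I, identity (A.3) and Slutsky's lemma give the result. ∎
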